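# Second-Order Minimax Regret and the Sharp Gap of COMB for the Finite-Time 4-Expert Prediction Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the COMB adversary is from minimax optimal in prediction with expert advice over a fixed horizon $T$. Abbasi-Yadkori, Bartlett and Gabillon bounded this gap by $12\log^2(T+1)$ for three experts, and their bound was later reduced to $O(\log T)$. For four experts the published bound is $o(\sqrt T)$. We prove that the gap vanishes, and we find its rate and its constant. With four experts the minimax regret is $\sqrt{\pi(T+1/2)/8}+O(T^{-1+\varepsilon})$ for every $\varepsilon>0$. The regret of COMB is given exactly by a lattice-point sum, which equals $\sqrt{\pi(T-1/6)/8}$ up to a smaller error. The gap is therefore asymptotic to $\sqrt{\pi/(72T)}$: in effect, COMB wastes two thirds of one round. The same law holds for three experts.

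## 1 Introduction

In prediction with expert advice, a learner follows one of $K$ experts in each of $T$ rounds while an adversary sets the experts' gains. The learner's regret is its shortfall against the best expert. Let $V_T$ be the minimax expected regret. Cover [6] solved the game for $K=2$. For larger $K$, Gravin, Peres and Sivan [8] proposed the **COMB adversary**. It ranks the experts by cumulative gain and tosses a fair coin to decide whether the odd ranks or the even ranks gain a point. Its regret $V_T^{\mathrm C}$ is the same against every learner. COMB ignores the horizon and the distances between the experts, and we ask what this simplicity costs.

**Open Problems and our Main Results.** The main theorem of Abbasi-Yadkori, Bartlett and Gabillon [1] is that $V_T-V_T^{\mathrm C}\le 12\log^2(T+1)$ for $K=3$. Their computations suggested that the gap tends to zero, and they left the extension to more experts open. We address both questions. Put $\gamma_3=\sqrt{8/(9\pi)}$ and $\gamma_4=\sqrt{\pi/8}$. For $K\in\{3,4\}$ and every $\varepsilon>0$, Theorems 1 and 2 give
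$$
V_T-V_T^{\mathrm C}=\frac{\gamma_K}{3\sqrt T}+O(T^{-1+\varepsilon}),\qquad V_T=\gamma_K\sqrt{T+\tfrac12}+O(T^{-1+\varepsilon}).
$$
The main contribution is the case $K=4$. The case $K=3$ follows from the lemmas that we need for it. We also obtain an exact formula for $V_T^{\mathrm C}$ with four experts at every horizon (Proposition 1).

**Related Works and Challenges.** Gravin et al. [8] solved the three-expert game with a geometric horizon and found the leading term of COMB's regret for four experts in that model. Drenska and Kohn [7] showed that the rescaled value converges to the solution of a PDE. Using potentials derived from PDEs, Kobzar, Kohn and Wang [9] reduced the error in [1] to $O(\log T)$.

The four-expert PDE was solved by Bayraktar, Ekren and Y. Zhang [3] for a geometric horizon, and by Bayraktar, Ekren and X. Zhang [2] for a fixed horizon. The latter is the closest work to ours. It shows that $V_T$ and $V_T^{\mathrm C}$ both equal $\gamma_4\sqrt T+o(\sqrt T)$. Calder and Drenska [4, 5] recently solved the five-expert PDE, where COMB is an optimal control only on a lower-dimensional set. In [5] they also expand the four-expert solution in Gaussian kernels, and we use it in such a form.

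These results identify the term of order $\sqrt T$. The term of order $1/\sqrt T$ depends on effects that the PDE does not see. The value oscillates at that order with the parity of the leader's margin. The adversary can exploit this parity using gain distributions that are suboptimal in the limit. Moreover, even summable one-step errors would leave an error of order one in total, so we must show that errors made near the end of the game are forgotten.

**Notation:** $S_n$ is a simple random walk started at $0$. We put $p_n(r)=\mathrm P(S_n=r)$ and $\mu_n(r)=\mathrm E|r+S_n|$, and $\tau_r$ is the hitting time of $r$, with $\tau_0=0$. The centered Gaussian density of variance $t$ is $\varphi_t$, and $\psi_t(r)=\int_r^\infty(s-r)\varphi_t(s)\,ds$. Thus $\psi_t''=2\partial_t\psi_t=\varphi_t$. The positive constants $C,\kappa$ and those in $O(\cdot)$ do not depend on the time or the state, and may change from line to line.

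## 2 The Game

In round $t$ the learner picks $I_t\in\{1,\dots,K\}$ and, at the same time, the adversary picks $g_t\in\{0,1\}^K$. Both may randomize, and both see the past. The regret is $\max_k\sum_{t\le T}g_{t,k}-\sum_{t\le T}g_{t,I_t}$, and $V_T$ is the minimax value of its expectation.

A *state* is the vector $x\in\mathbb Z^K$ of cumulative gains, sorted so that $x_1\ge\dots\ge x_K$. We name a gain vector by the ranks that gain, so that $\{13\}$ rewards the first and third experts. As in [1], juxtaposition denotes a uniform choice. For example, COMB plays $\{13\}\{2\}$ when $K=3$ and $\{13\}\{24\}$ when $K=4$.

### 2.1 Summary of our Approach

Section 3 reduces upper bounds on the value to one inequality for each gain vector. Section 4 bounds the three-expert value in every state. These bounds describe the four-expert game when the last expert is far behind.

Section 5 treats four experts. We first compute the regret of COMB with a generating function. Next we add two corrections to the limiting value function, one smooth and one depending on parity. The resulting potential satisfies the Bellman inequality up to $O(n^{-2})$ when $n$ rounds remain. It also has strict slack for most of the other moves. We spend that slack on a barrier function, which absorbs all the errors and has size $T^{-1+\varepsilon}$ at the start of the game. An explicit two-phase adversary gives the matching lower bound.

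## 3 Reduction to Balanced Adversaries

A distribution of gains is *balanced* if all experts have the same expected gain. Gravin et al. [8] prove that some minimax optimal adversary uses only balanced distributions. Against such an adversary, every learner has the same expected gain as the average expert. Hence $V_T=W_T(0)$, where
$$
W_0(x)=\max_kx_k-\frac1K\sum_kx_k,\qquad W_{n+1}(x)=\max_{\nu\text{ balanced}}\mathrm E_{g\sim\nu}W_n(x+g).
$$
By induction, $W_n$ is convex on $\mathbb R^K$, symmetric, and invariant under adding multiples of $\mathbf 1$. Also $W_0\le W_n\le W_0+n$. Convexity gives $2W_n(x)\le W_n(x+g)+W_n(x+\mathbf 1-g)$. So the maximum is attained by a distribution that gives no mass to the two constant vectors.

A round of COMB raises the expectation of $W_0$ by $1/2$ if $x_1=x_2$, and leaves it unchanged otherwise. Therefore
$$
V^{\mathrm C}_{T+1}-V^{\mathrm C}_T=\tfrac12\,\mathrm P(x_1=x_2\text{ after $T$ rounds of COMB}).\tag{1}
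$$

Call $g$ *admissible* at a state $x$ if $g$ is nonconstant and $x+g$ is sorted. Given a nonconstant $g$, let $g^*$ be obtained by moving its ones to the front of each block of tied experts. Then $g^*$ is admissible and $x+g^*$ is a permutation of $x+g$.

**Lemma 1.** *Let $x$ be a state and $\delta\ge0$. Let $\lambda$ be a linear form such that $\lambda(\mathbf 1)=0$, and $\lambda(\{k\})\le\lambda(\{k+1\})+\delta$ whenever $x_k=x_{k+1}$. If $W_n(x+g)\le B+\lambda(g)$ for every admissible $g$, then $W_{n+1}(x)\le B+K^2\delta$.*

*Proof.* For nonconstant $g$ we have $W_n(x+g)=W_n(x+g^*)\le B+\lambda(g^*)\le B+\lambda(g)+K^2\delta$. Under a balanced distribution, $\lambda(g)$ has mean zero. □

## 4 The Case of $K=3$

We first record some standard random walk expansions. Taylor expansion of $\log\cos\xi$, together with $\cos\xi\le e^{-\xi^2/2}$ on $|\xi|\le\pi/2$, gives
$$
1_{|\xi|<\pi/2}\cos^n\xi=e^{-n\xi^2/2}\Big(1-\frac{n\xi^4}{12}\Big)+O\big(n^{-2}e^{-n\xi^2/4}\big),\qquad\xi\in\mathbb R.\tag{2}
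$$

**Lemma 2.** *Let $n\ge2$ and $r\ge0$ be integers. Let $\chi=1$ if $n+r$ is even and $\chi=0$ otherwise. With $\varphi_n$, $\psi_n$ and their derivatives evaluated at $r$,*
$$
\begin{aligned}
p_n(r)&=2\chi\big(\varphi_n-\tfrac n{12}\varphi_n''''\big)+O(n^{-5/2}),\\
\mathrm P(S_n>r)&=-\psi_n'+\tfrac16\varphi_n'+\tfrac n{12}\varphi_n'''+O(n^{-2}\log n)\qquad\text{if }\chi=0,\\
\mathrm E(S_n-r)^+&=\psi_n+\tfrac16\varphi_n-\tfrac n{12}\varphi_n''-\tfrac\chi2\varphi_n+O(n^{-3/2}\log^2n).
\end{aligned}
$$

*Proof.* The first line follows from (2) by Fourier inversion. For the other two, sum the first line over values up to $\sqrt n\log n$. Larger values are negligible by Hoeffding's inequality. Then apply the Euler–Maclaurin formulas
$$
2\sum_{l\ge0}F(r+1+2l)\approx\int_r^\infty F+\frac{F'(r)}6,\qquad F(r)+2\sum_{l\ge1}F(r+2l)\approx\int_r^\infty F-\frac{F'(r)}3,
$$
each of which has error $O(\int_r^\infty|F''''|)$. □

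For three experts put $a=x_1-x_2$ and $i=x_1+x_2-2x_3$. The index $i$ is the one used in [1]. We have $i\ge a\ge0$, $i\equiv a\pmod2$ and $W_0=a/2+i/6$.

**Lemma 3.** *For $K=3$, every state and every $n\ge0$,*
$$
\frac{p_n(i)-\mathrm P(\tau_a=n)}3\ \le\ W_n(x)-\frac{\mu_n(a)}2-\frac{\mu_n(i)}6\ \le\ \frac{p_n(a)+p_n(i)}6 .
$$

*Proof.* Both bounds hold for $n=0$, and we use induction. The functions $\mu_n$ and $p_n$ are even, and each satisfies $F_{n+1}(r)=\frac12(F_n(r-1)+F_n(r+1))$. Writing $\Delta$ for the centered second difference, we have $\Delta\mu_n=2p_n$.

**Upper bound.** Put $F_n=\mu_n/2+p_n/6$ and $G_n=(\mu_n+p_n)/6$. Then $\Delta F_n=(2p_n+p_{n+1})/3$ and $\Delta G_n=p_{n+1}/3$. If $g$ changes $(a,i)$ by $(a_g,i_g)$, set
$$
\lambda(g)=\tfrac12\big(F_n(a+1)-F_n(a-1)\big)a_g+\tfrac12\big(G_n(i+1)-G_n(i-1)\big)i_g .
$$
If $x_1=x_2$, then $\lambda(\{1\})=\lambda(\{2\})$. If $x_2=x_3$, then $\lambda(\{3\})-\lambda(\{2\})=(p_n(a-1)-p_n(a+1))/6\ge0$.

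Consider the slack $F_{n+1}(a)+G_{n+1}(i)+\lambda(g)-F_n(a+a_g)-G_n(i+i_g)$. It vanishes for the four moves with $|a_g|=|i_g|=1$. The two other moves have $(a_g,i_g)=(0,\pm2)$, and their slack is
$$
\tfrac12\Delta F_n(a)-\tfrac12\Delta G_n(i)-\Delta G_n(i\pm1)=\frac{p_{n+1}(a)-p_{n+1}(i)}6+\frac{2p_n(a)-p_n(i)-p_n(i\pm2)}6 .
$$
Admissibility means $i\pm2\ge a$, so this is nonnegative. Lemma 1 completes the step.

**Lower bound.** In each case we give a balanced distribution under which the lower bound for $W_n$ averages exactly to the lower bound for $W_{n+1}$.

- If $a\ge1$, play $\{1\}\{23\}$, which leads to $(a,i)\pm(1,1)$.
- If $a=0$ and $n$ is even, play $\{1\}\{23\}$ when $i>0$ and $\{1\}\{2\}\{3\}$ when $i=0$. The next state is $(1,|i\pm1|)$. All terms involving $p$ or $\tau$ vanish.
- If $a=0$ and $n$ is odd, play $\{12\}\{3\}$ when $i>0$ and $\{12\}\{13\}\{23\}$ when $i=0$. The next state is $(0,|i\pm2|)$, where the terms involving $p_n$ or $\tau$ vanish. Use $\mu_n(0)=\mu_{n+1}(0)$ and $\frac12(\mu_n(i-2)+\mu_n(i+2))=\mu_{n+1}(i)+2p_{n+1}(i)$. □

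**Lemma 4.** *For $K=3$ and $T\ge1$, we have $\frac13V_T^{\mathrm C}+\frac23V_{T+1}^{\mathrm C}=\frac23\mu_T(0)+\frac13p_T(0)=V_T$.*

*Proof.* The two bounds of Lemma 3 agree at the origin, which gives the second equality. For the first, let
$$
Y_n=\tfrac12\mu_n(a)+\tfrac13p_n(a)+\tfrac16\mu_n(i)=\tfrac16\big(\mu_n(a-1)+\mu_n(a)+\mu_n(a+1)+\mu_n(i)\big).
$$
COMB moves to $(|a-1|,i+1)$ or to $(a+1,i-1)$. When $i=a$ the second point is replaced by $(a,a+2)$, which gives the same value of $Y_n$. So $Y_n$ averages to $Y_{n+1}$ under COMB. Since $Y_0=W_0+\frac13 1_{a=0}$, the claim follows from (1). □

## 5 The Case of $K=4$

### 5.1 Notation and the Limiting Value Function

We use the coordinates
$$
y=\tfrac12\,(x_1+x_2-x_3-x_4,\ \ x_1-x_2+x_3-x_4,\ \ x_1-x_2-x_3+x_4).
$$
Permuting the experts permutes the coordinates of $y$ and changes an even number of signs. Sorted vectors fill the cone $\mathcal C=\{y_1\ge y_2\ge|y_3|\}$, on which $W_0=(y_1+y_2+y_3)/2$. We also write
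$$
a=x_1-x_2=y_2+y_3,\quad b=x_2-x_3=y_1-y_2,\quad c=x_3-x_4=y_2-y_3,\quad\theta=a+2b+c=2y_1 .
$$
A gain vector $g$ moves $y$ by the vector $v=v(g)$ in the table below, and its complement moves $y$ by $-v$.

| $g$ | $\{12\}$ | $\{13\}$ | $\{14\}$ | $\{1\}$ | $\{2\}$ | $\{124\}$ | $\{123\}$ |
|---|---|---|---|---|---|---|---|
| $v$ | $e_1$ | $e_2$ | $e_3$ | $\frac12(1,1,1)$ | $\frac12(1,-1,-1)$ | $\frac12(1,-1,1)$ | $\frac12(1,1,-1)$ |

The symbols $\partial_1,\partial_2,\partial_3,\partial_v$ denote derivatives in $y$.

For $j\in\mathbb Z$ define the linear form $\ell_j=j\theta+a$ if $j$ is even, and $\ell_j=j\theta+c$ if $j$ is odd. Each has constant sign on $\mathcal C$, and there
$$
|\ell_0|\le|\ell_{-1}|\le|\ell_1|\le|\ell_{-2}|\le|\ell_2|\le\cdots,\qquad(|j|-1)\theta\le|\ell_j|\le(|j|+1)\theta.\tag{3}
$$
For $t>0$ and $y\in\mathcal C$ set
$$
u(t,y)=W_0+\sum_{j\in\mathbb Z}w_j\,\psi_t(|\ell_j|),\qquad w_j=\frac{(-1)^j}{1-4j^2},\qquad D=(\partial_2^2-\partial_1^2)u .
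$$
The function $u$ is the PDE solution of [2], written as a series of the kind given in [5]. We prove directly every property that we use. Since $\sum_jw_j=\pi/2$ converges absolutely, $u$ is continuous, $u-W_0=O(\sqrt t)$, and $u(t,0)=\gamma_4\sqrt t$.

For an expression built from $u$, a superscript $\flat$ means that only the terms $j=0$ and $j=-1$ of the series are kept. These two terms do not involve the fourth expert.

**Lemma 5.**

*(i) The function $u$ is smooth on $(0,\infty)\times\mathcal C$, up to the boundary, and $2\partial_tu=\partial_2^2u=\partial_3^2u$. Its spatial derivatives of order $d\ge2$ are $O(t^{(1-d)/2})$.*

*(ii) The normal derivative of $u$ vanishes on the three faces $a=0$, $b=0$ and $c=0$.*

*(iii) We have $D>0$ if $b>0$, and $D=0$ if $b=0$. The normal derivative of $D$ vanishes on $a=0$ and on $c=0$.*

*Proof.* (i) For $\theta>0$ we may differentiate term by term. The heat equations follow from $\ell_j(e_2)=1$ and $\ell_j(e_3)=\pm1$. It remains to bound each derivative of order $d\ge2$ at $t=1$, uniformly in $\theta>0$. Scaling then gives the stated bounds, and all derivatives extend continuously to the vertex because $\mathcal C$ is convex. For $\theta\ge1$ the bound follows from (3), so let $\theta\le1$.

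Use $(\theta,a,c)$ as coordinates, and suppose that $k$ of the $d$ derivatives are taken in $\theta$. The result is a sum of terms $w_jj^kh(\ell_j)$, where $h=\varphi_1^{(d-2)}$. The sum runs over all $j$ if $k=d$, and over at most one parity class if $k<d$. Polynomial division gives
$$
\frac{j^k}{1-4j^2}=\Pi(j)+\frac{A_0+A_1j}{1-4j^2},\qquad\deg\Pi\le k-2 .
$$
The contribution of $A_0$ is bounded. For $A_1$, pair $j$ with $-j$. We have $|h(r+j\theta)-h(r-j\theta)|\le C\min(j\theta,1/(j\theta))$ for $0\le r\le1$, and $\sum_{j\ge1}j^{-1}\min(j\theta,1/(j\theta))=O(1)$.

By Poisson summation, the sum of $\Pi(j)h(j\theta+r)$ over either parity class is $\frac12\int\Pi(z)h(z\theta+r)\,dz+O(1)$. Integrate by parts $d-2$ times. If $k<d$, the integral is zero. If $k=d$, it does not depend on $r$, so the contributions of even and odd $j$ cancel.

(ii) The normal to $a=0$ changes only $a$. The terms $j$ and $-j$ cancel for even $j\ne0$, and $\psi_t'(0)=-1/2$ cancels the derivative of $W_0$. On $c=0$ the odd terms cancel in pairs. On $b=0$ we have $|\ell_j|=|\ell_{-j-1}|$ for $j\ge0$. Along the normal $e_1-e_2$ these two quantities change at rates $2j-1$ and $2j+3$, while $W_0$ is constant. Finally, $(2j-1)w_j+(2j+3)w_{-j-1}=0$.

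(iii) Since $\ell_j(e_1)=2j$, we have $D=\sum_j(-1)^j\varphi_t(\ell_j)$ for $\theta>0$. By the method of images, this is the transition density between $-y_3$ and $y_2$ of Brownian motion killed at $\pm y_1$. The series is even in $a$ and in $c$. The statements extend to the vertex by continuity. □

### 5.2 The Regret of COMB

The generating function in the next proof is a lattice analogue of the formula of [3] for the geometric horizon. Its leading behavior at the origin was found in [8].

**Proposition 1.** *For $K=4$ and every $T\ge1$,*
$$
V_T^{\mathrm C}=\sum_{\substack{(k,l)\in\mathbb Z^2\\k+l+T\text{ odd}}}\mathrm P(S_T>k^2+l^2).
$$
*Consequently $V_T^{\mathrm C}=\gamma_4\sqrt{T-1/6}+O(T^{-3/2}\log^2T)$ as $T\to\infty$.*

*Proof.* COMB replaces $y\in\mathcal C\cap\mathbb Z^3$ by $y\pm e_2$ and then sorts. Fix $\omega>0$. Put $s=1/\cosh\omega$, $\operatorname{ch}r=\cosh(\omega r)$ and $\operatorname{sh}r=\sinh(\omega r)$. Define
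$$
P_m=\frac1{1+s}\sum_{j\ge m}\Big(\frac1{\operatorname{ch}j}+\frac1{\operatorname{ch}(j+1)}\Big),\qquad m\ge0.
$$
Define $Q_m$ for $m\ge1$ in the same way with $\operatorname{sh}$ in place of $\operatorname{ch}$, and let $Q_0=0$. For $y\in\mathbb Z^3$ with $y_1\ge0$ put
$$
R(y)=P_{y_1}\prod_{k=1}^3\operatorname{ch}y_k+Q_{y_1}\prod_{k=1}^3\operatorname{sh}y_k-\coth\omega\;\operatorname{sh}|y_2+y_3| .
$$
Direct substitution gives
$$
R(y)=1_{a=0}+\tfrac s2\big(R(y+e_2)+R(y-e_2)\big).\tag{4}
$$

We check that, for $y\in\mathcal C$, sorting $y\pm e_2$ does not change the value of $R$. The function $R$ is invariant under $(y_2,y_3)\mapsto\pm(y_3,y_2)$. Up to these symmetries, the only remaining case is the identity $R(m,m+1,z)=R(m+1,m,z)$ for $|z|\le m$. Comparing the coefficients of $\operatorname{ch}z$ and $\operatorname{sh}z$, it suffices that
$$
\begin{aligned}
(P_m-P_{m+1})\operatorname{ch}m\operatorname{ch}(m+1)&=\coth\omega\,\big(\operatorname{sh}(m+1)-\operatorname{sh}m\big)&&(m\ge0),\\
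(Q_m-Q_{m+1})\operatorname{sh}m\operatorname{sh}(m+1)&=\coth\omega\,\big(\operatorname{ch}(m+1)-\operatorname{ch}m\big)&&(m\ge1).
\end{aligned}
$$
Both follow from the sum-to-product formulas and $\coth\omega\tanh(\omega/2)=1/(1+s)$.

Moreover, $P_m\operatorname{ch}m$ and $Q_m\operatorname{sh}m$ both equal $\coth\omega+O_\omega(e^{-2\omega m})$. Hence on $\mathcal C$ the function $R=\coth\omega\,(\operatorname{ch}a-\operatorname{sh}a)+O_\omega(1)$ is bounded. Iterating (4) now gives $R(0)=\sum_ns^n\,\mathrm P(a=0\text{ after $n$ rounds})$. By (1),
$$
\sum_TV_T^{\mathrm C}s^T=\frac{sP_0}{2(1-s)}=\frac s{2(1-s^2)}\sum_{j\in\mathbb Z}\frac1{\cosh(\omega j)}=\frac s{2(1-s^2)}\sum_{k,l\in\mathbb Z}e^{-\omega(k^2+l^2)} .
$$
The last step is Jacobi's two-square identity $\sum_{k,l}z^{k^2+l^2}=1+4\sum_{j\ge1}z^j/(1+z^{2j})$.

For $r\ge0$ we have $e^{-\omega r}=\mathrm Es^{\tau_r}$ and $\tau_r\equiv r\pmod2$. So the coefficient of $s^T$ in $se^{-\omega r}/(1-s^2)$ is zero when $r+T$ is even. When $r+T$ is odd it is $\mathrm P(\tau_r\le T)=2\mathrm P(S_T>r)$. This proves the exact formula.

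Now apply Lemma 2 to the $O(\sqrt T\log T)$ terms with $k^2+l^2\le\sqrt T\log T$. The other terms are negligible. Each term of the expansion is a fixed Schwartz function of $T^{-1/4}(k,l)$, multiplied by $1$ or $T^{-1}$. By Poisson summation, its sum over a coset of index two in $\mathbb Z^2$ is half its integral, up to an error smaller than any power of $1/T$. In polar coordinates this gives, up to $O(T^{-3/2}\log^2T)$,
$$
\frac\pi2\int_0^\infty\Big(-\psi_T'+\frac{\varphi_T'}6+\frac{T\varphi_T'''}{12}\Big)dr=\frac\pi2\varphi_T(0)\Big(T-\frac1{12}\Big)=\gamma_4\sqrt{T-\tfrac16}+O(T^{-3/2}).\qquad\square
$$

### 5.3 A Corrected Potential and its One-Step Errors

Define
$$
U=u+\frac{\partial_2^2u}6-\frac{t\,\partial_2^4u}{12},\qquad L=(\partial_2^2-\partial_1^2)U=D+\frac{\partial_2^2D}6-\frac{t\,\partial_2^4D}{12},\qquad H=\frac L6+\frac{\partial_1^2D}{24}.
$$
Let $\chi_n(x)=1$ if $n+a$ is even, and $\chi_n(x)=0$ otherwise. Our potential is
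$$
\Psi_n(x)=U(n,y)-\chi_n(x)H(n,y).
$$
By Lemma 5,
$$
U(T,0)=\gamma_4\Big(\sqrt T+\frac1{4\sqrt T}\Big),\qquad H(T,0)=O(T^{-3/2}).\tag{5}
$$

The next lemma is the source of the sign of the most delicate error term.

**Lemma 6.** *For every state and every real $t\ge1$, both $L(t,y)$ and $L^\flat(t,y)$ are at least $-Ct^{-5/2}$.*

*Proof.* At $\theta=0$ we have $L=0$. Let $\theta\ge1$, and let $n\ge1$ satisfy $n\equiv a\pmod2$. By the reflection principle, $\sum_j(-1)^jp_n(\ell_j)$ is the probability that a simple random walk goes from $-y_3$ to $y_2$ in $n$ steps without touching $\pm y_1$. In particular it is nonnegative.

Put $\xi_l=\pi l/\theta$. For $r\equiv n\pmod2$, finite Fourier inversion and Poisson summation give
$$
\sum_kp_n(r+2k\theta)=\frac1\theta\sum_{|\xi_l|<\pi/2}\cos^n\xi_l\,\cos(r\xi_l),\qquad2\sum_k\varphi_n(r+2k\theta)=\frac1\theta\sum_le^{-n\xi_l^2/2}\cos(r\xi_l).
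$$
The second identity holds for all real $r$ and may be differentiated. Subtract the identities for $r=\theta+c$ from those for $r=a$. The terms $l=0$ cancel, and $\theta^{-1}\sum_{l\ne0}e^{-n\xi_l^2/4}=O(n^{-1/2})$. So (2) yields
$$
0\le\tfrac12\sum_j(-1)^jp_n(\ell_j)=D-\tfrac n{12}\partial_2^4D+O(n^{-5/2})=L(n-\tfrac13,y)+O(n^{-5/2}).
$$
Since $\partial_t^2L=O(t^{-5/2})$, linear interpolation extends the bound to all real $t\ge1$. The constant does not depend on the state. Letting $c\to\infty$ with $a$ and $b$ fixed gives the bound for $L^\flat$. □

Fix a state $x$, a time $n$ and $\chi\in\{0,1\}$. Set
$$
f=U-\chi H,\qquad\lambda(g)=\partial_{v(g)}\Big(f+\frac{\partial_2^2f}6\Big)(n,y),\qquad\mathcal E_v=\Big(\frac12+\frac{\partial_v}6+\frac{\partial_2^2+\partial_v^2}{24}\Big)(\partial_2^2-\partial_v^2).
$$
Functions written without arguments are evaluated at $(n,y)$.

**Lemma 7.** *If $g$ is admissible and $v=v(g)$, then*
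$$
f(n+1,y)+\lambda(g)-f(n,y+v)=\mathcal E_vf+O(n^{-2}).
$$
*The form $\lambda$ satisfies the tie condition of Lemma 1 with $\delta=O(n^{-2})$. If $\chi=0$, it takes equal values on tied experts.*

*Proof.* Lemma 5(i) gives $\partial_tf=\frac12\partial_2^2f-\frac1{12}\partial_2^4f+O(n^{-5/2})$ and $\partial_t^2f=\frac14\partial_2^4f+O(n^{-5/2})$. Therefore
$$
f(n+1,y)=f+\tfrac12\partial_2^2f+\tfrac1{24}\partial_2^4f+O(n^{-5/2}).
$$
Add $\lambda(g)$ and subtract the fourth-order Taylor expansion of $f(n,y+v)$. The segment from $y$ to $y+v$ lies in $\mathcal C$, so the remainder is $O(n^{-2})$.

If $x_k=x_{k+1}$, then $v(\{k\})-v(\{k+1\})$ is an inward normal to the corresponding face. The function $U+\partial_2^2U/6$ is a combination of $u$ and its time derivatives, so its normal derivative vanishes. Also $\nabla(H+\partial_2^2H/6)=\nabla D/6+O(n^{-2})$. By Lemma 5(iii), the inward normal derivative of $D$ is nonnegative on each face. □

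For the rest of this subsection take $\chi=\chi_{n+1}(x)$. A move that changes $a$ has $\chi_n(x+g)=\chi$, and for such a move we put $\epsilon_v=0$. A move that preserves $a$ has $\chi_n(x+g)=1-\chi$, and we put $\epsilon_v=1-2\chi$. Define the *slack*
$$
\sigma(v)=\mathcal E_vf+\epsilon_v\big(1+\partial_v+\tfrac12\partial_v^2\big)H .
$$
By Lemma 7, every admissible $g$ satisfies
$$
\Psi_n(x+g)=\Psi_{n+1}(x)+\lambda(g)-\sigma(v)+O(n^{-2}).\tag{6}
$$
Let $\tilde L=L+(1-2\chi)\partial_2^2D/8$. This is $L(n\pm\frac14,y)+O(n^{-5/2})$, and the same holds for the truncated series. Lemma 6 therefore gives
$$
\tilde L\ge-O(n^{-5/2}),\qquad\tilde L^\flat\ge-O(n^{-5/2}).\tag{7}
$$

**Lemma 8** (two experts gain). *We have $\sigma(\pm e_2)=\sigma(\pm e_3)=0$. If $v=\pm e_1$ and $y+v\in\mathcal C$, then $\sigma(v)\ge\tilde L/3-O(n^{-2})$.*

*Proof.* The first claim follows from $\partial_2^2f=\partial_3^2f$. For the second, write derivatives of $D$ as subscripts. Up to $O(n^{-2})$,
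$$
\sigma(\pm e_1)=\frac L2\pm\frac{D_1}6+\frac{D_{22}+D_{11}}{24}-\chi\,\frac{D_{22}-D_{11}}{12}+(1-2\chi)\Big(\frac L6\pm\frac{D_1}6+\frac{D_{11}}8\Big).
$$
For $\chi=1$ this equals $\tilde L/3$. For $\chi=0$ it equals
$$
\tfrac13\tilde L+\tfrac13\big(L\pm D_1+\tfrac12D_{11}\big)=\tfrac13\tilde L+\tfrac13L(n,y\pm e_1)+O(n^{-2}),
$$
and Lemma 6 applies at $y\pm e_1$. □

**Lemma 9** (one or three experts gain). *Let $n$ be sufficiently large and $|y|\le\sqrt n\log n$. Every admissible $g$ with an odd number of ones satisfies $\sigma(v)\ge\kappa\varphi_n(3\theta)-O(n^{-2})$.*

*Proof.* If $g$ changes $a$, put $\Gamma=\sigma(v)$. Otherwise put
$$
\Gamma=\sigma(v)-\sigma(v')+\tfrac13(\tilde L-\tilde L^\flat),
$$
where $v'=-e_1$ for $g=\{3\}$ and $v'=e_1$ for $g=\{124\},\{123\},\{4\}$. The vector $\{3\}$ is admissible only if $b\ge1$, so $y+v'\in\mathcal C$ in every case. By Lemma 8 and (7), $\sigma(v)\ge\Gamma-O(n^{-2})$. It suffices to prove $\Gamma\ge\kappa\varphi_n(3\theta)$. We do this for all real $y\in\mathcal C$ with $0<|y|\le\sqrt n\log n$ and both values of $\chi$. The vertex then follows by continuity.

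**Step 1. The initial terms vanish.** Expand $\Gamma$ as a series, in the order $j=0,-1,1,-2,2,\dots$ of (3). On the $j$-th term, $\partial_v$ acts as $\ell_j(v)\partial_2$. Hence the $j$-th term of $\sigma(v)$ depends on $v$ only through $\ell_j(v)$ and $\epsilon_v$. It is zero if $\epsilon_v=0$ and $\ell_j(v)^2=1$. It follows that all terms of $\Gamma$ before the index $j_*$ in the table vanish identically. In each row the sign is $+$ for the first move and $-$ for the second.

| $g$ | $\ell_j(v)$, $j$ even | $\ell_j(v)$, $j$ odd | $j_*$ |
|---|---|---|---|
| $\{1\}$, $\{234\}$ | $\pm(j+1)$ | $\pm j$ | $2$ |
| $\{2\}$, $\{134\}$ | $\pm(j-1)$ | $\pm j$ | $-2$ |
| $\{124\}$, $\{3\}$ | $\pm j$ | $\pm(j-1)$ | $1$ |
| $\{123\}$, $\{4\}$ | $\pm j$ | $\pm(j+1)$ | $-1$ |

Write $\Gamma=\frac12\sum_j\alpha_j\varphi_n(\ell_j)+\Gamma'$, where the displayed sum collects the second derivatives of $u$. The remainder $\Gamma'$ is a finite combination of terms $n^l\partial^du$ and $n^l\partial^du^\flat$, where $\partial^d$ is a spatial derivative of order $d$ and $d-2l\ge3$.

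**Step 2. The partial sums of $\alpha_j$, from $j_*$ onward, are at least $1/30$.**

*First two rows.* Here $\alpha_j=w_j(1-\ell_j(v)^2)$, so
$$
\alpha_j=\frac{j^2\pm2j}{4j^2-1}\ge0\quad(j\text{ even}),\qquad\alpha_j=-\frac{j^2-1}{4j^2-1}\le0\quad(j\text{ odd}),
$$
with $+$ in the first row and $-$ in the second. We have $\alpha_{j_*}=\alpha_{-2}+\alpha_2=8/15$. For $j\ge3$, the pair $\alpha_{-j}+\alpha_j$ exceeds $-1/2$ if $j$ is odd and exceeds $1/2$ if $j$ is even. The partial sums are thus at least $8/15-1/2=1/30$.

*Last two rows.* For $j\notin\{0,-1\}$ we have $\alpha_j=w_j(4j^2-\ell_j(v)^2)+\frac23(-1)^j$, so
$$
\alpha_j=-\frac1{12}-\frac3{4(4j^2-1)}\quad(j\text{ even}),\qquad\alpha_j=\frac1{12}+\frac{\pm8j-1}{4(4j^2-1)}\quad(j\text{ odd}),
$$
with $+$ in the third row and $-$ in the fourth. The pair $(\alpha_{-1},\alpha_1)$ is $(0,\frac23)$ in the third row and $(\frac43,-\frac23)$ in the fourth. For $j\ge2$,
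$$
\alpha_{-j}+\alpha_j\ge\frac{(-1)^{j+1}}6-\frac3{2(4j^2-1)} .
$$
Since $\sum_{j\ge2}1/(4j^2-1)=1/6$, each partial sum that ends with a complete pair is at least $\frac23-\frac16-\frac14=\frac14$. A single term with $|j|\ge2$ is at least $-\frac2{15}$. So all the partial sums are at least $\frac7{60}$.

By (3), the numbers $\varphi_n(\ell_j)$ are nonincreasing in our order, and they decay at a Gaussian rate. Abel summation gives $\frac12\sum_j\alpha_j\varphi_n(\ell_j)\ge\varphi_n(\ell_{j_*})/60$. Note also that $|\ell_{j_*}|\le3\theta$.

**Step 3. The remainder is of smaller order.** If $\theta\le\sqrt n$, then $\Gamma'=O(1/n)$ by Lemma 5(i), whereas $\varphi_n(\ell_{j_*})\ge\kappa/\sqrt n$.

Otherwise $\sqrt n\le\theta\le2\sqrt n\log n$. We use the bound $|\varphi_n^{(k)}(r)|\le Cn^{-k/2}(1+|r|/\sqrt n)^k\varphi_n(r)$. From $j_*$ onward, (3) gives
$$
\varphi_n(\ell_j)/\varphi_n(\ell_{j_*})\le\min\big(1,e^{-((|j|-1)^2-9)/2}\big).
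$$
The coefficients in $\Gamma'$ grow at most polynomially in $j$, and the terms before $j_*$ vanish. Hence $|\Gamma'|\le Cn^{-1/2}(\log n)^C\varphi_n(\ell_{j_*})$.

In both cases $\Gamma\ge\varphi_n(3\theta)/120$ for large $n$. □

The remaining states are covered by the three-expert bounds.

**Lemma 10.** *If $|y|\ge\frac12\sqrt n\log n$, then $W_n(x)\le\Psi_n(x)+O(n^{-3/2}\log^2n)$. If in addition $b\le1$, then $W_n(x)\ge U(n,y)-O(1/n)$.*

*Proof.* Let $N_k$ be the gain of expert $k$ over the remaining $n$ rounds. For any number of experts, $W_n-W_0$ is the maximum over balanced adversaries of $\mathrm E[\max_k(x_k+N_k)-x_1-N_1]$.

A balanced adversary for the first three experts extends to four by giving expert 4 the gains of expert 3. Conversely, deleting expert 4 keeps an adversary balanced, and lowers the expectation by at most $\mathrm E(N_4-N_1-x_1+x_4)^+$. Here $x_1-x_4=y_1+y_2\ge|y|/\sqrt3$, so Azuma's inequality bounds this loss by $O(n^{-2})$. Thus $W_n-W_0$ is within $O(n^{-2})$ of its three-expert counterpart. By (3), we also have $U=U^\flat+O(n^{-2})$ and $H=D^\flat/6+O(n^{-3/2})$.

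Now $|\ell_0|=a$, $|\ell_{-1}|=i$, $w_0=1$, $w_{-1}=1/3$ and $D^\flat=\varphi_n(a)-\varphi_n(i)$. Insert Lemma 2 into Lemma 3, using $\mu_n(r)=r+2\mathrm E(S_n-r)^+$. Up to errors $O(n^{-3/2}\log^2n)$, we obtain
$$
U^\flat-\tfrac12\chi_n(x)D^\flat-\tfrac13\mathrm P(\tau_a=n)\ \le\ W_n(x)\ \le\ U^\flat-\tfrac16\chi_n(x)D^\flat .
$$
This proves the first claim. For the second, $D^\flat=O(b/n)$ and $\mathrm P(\tau_a=n)=ap_n(a)/n=O(1/n)$. □

### 5.4 Accumulation of the Errors, Minimax Regret and the Gap of COMB

Fix $\beta\in(1/2,1)$. From here on, constants may depend on $\beta$. Choose $q\ge2$ and $\eta>0$ such that $q/(q+2)=\beta+3\eta$. Put $A=q+2$ and $\rho=|y|^2/t$, and define the barrier and its slack by
$$
Z(t,y)=t^{-\beta}(A+\rho)^{-q},\qquad\zeta(v)=Z(n+1,y)+\partial_vZ(n,y)-Z(n,y+v).
$$
Since $Z$ is radial, its normal derivatives vanish on the faces of $\mathcal C$.

**Lemma 11.** *There are $\rho_0,b_0>0$ such that the following holds for large $n$ and all $y\in\mathcal C$. Every move satisfies $\zeta(v)\ge-CZ/n$. Moreover, $\zeta(v)\ge\eta Z/n$ in each of these cases:*

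*(a) $v\in\{\pm e_2,\pm e_3\}$;*

*(b) $v=\pm e_1$ and $b\le b_0\sqrt n$;*

*(c) $\rho\ge\rho_0$.*

*Proof.* Third spatial derivatives of $Z$ are $O(n^{-3/2}Z)$, and $\partial_t^2Z=O(n^{-2}Z)$. Also $Z$ changes by a bounded factor over unit distances. Taylor expansion gives
$$
\frac{n\zeta(v)}Z=-\beta+\frac{q(\rho+|v|^2)}{A+\rho}-\frac{q(q+1)}{(A+\rho)^2}\cdot\frac{2(y\cdot v)^2}n+O(n^{-1/2}).
$$
The main term is bounded and tends to $q-\beta>1$ as $\rho\to\infty$. This proves the general bound and (c).

In case (a) we have $2(y\cdot v)^2\le|y|^2$. The main term is then at least
$$
-\beta+q\,\frac{\rho^2+2\rho+A}{(A+\rho)^2}\ge-\beta+\frac qA=3\eta .
$$
In case (b) we have $2y_1^2\le|y|^2+2b|y|$. This lowers the preceding bound by at most $Cb/\sqrt n$, which is at most $\eta$ if $b_0$ is small. □

**Lemma 12.** *For $K=4$, we have $V_T\le U(T,0)+O(T^{-\beta})$.*

*Proof.* **A constant bound.** Let $\delta_n=\sup_x(W_n-\Psi_n)^+$, which is finite for each $n$. For large $n$ and $|y|\le\sqrt n\log n$, Lemmas 8 and 9 and (7) give $\sigma(v)\ge-O(n^{-2})$ for all admissible moves. By (6) and Lemmas 1 and 7, $W_{n+1}(x)\le\Psi_{n+1}(x)+\delta_n+O(n^{-2})$. Lemma 10 covers all other states. Thus $\delta_{n+1}\le\max(\delta_n+Cn^{-2},C)$, and so $\delta_n\le C_0$ for all $n$.

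**A vanishing bound.** Take $n_0$ large and $M=n_0^{\beta+1/4}$. No constant below depends on $n_0$. We prove by induction on $n\ge n_0$ that
$$
W_n(x)\le\Psi_n(x)+MZ(n,y)\qquad\text{whenever }|y|\le2\sqrt n\log n.\tag{8}
$$
In this range $Z\ge\kappa n^{-\beta}(\log n)^{-2q}$. So $MZ\ge C_0$ at $n=n_0$, and (8) holds there.

Assume (8) for $n$, and take a state in the range for $n+1$. If $|y|>\sqrt n\log n$, then Lemma 10 at time $n+1$ gives (8), because its error is smaller than $Z$.

If $|y|\le\sqrt n\log n$, then (8) holds at all the next states. Apply Lemma 1 with the linear form $\lambda(g)+M\partial_{v(g)}Z$. By (6), it suffices to show that
$$
\sigma(v)+M\zeta(v)\ge C_1n^{-2}\tag{9}
$$
for every admissible move, where $C_1$ covers the errors in (6) and in the tie condition.

In the three cases of Lemma 11, the left side of (9) is at least $\kappa n^{-1-\beta}(\log n)^{-2q}-O(n^{-2})$. This is enough, since $\beta<1$.

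In every other case $\rho<\rho_0$, and we claim that $\sigma(v)\ge\kappa n^{-1/2}$. If one or three experts gain, this is Lemma 9. Otherwise $v=\pm e_1$ and $b>b_0\sqrt n$. Lemma 8 then gives $\sigma(v)\ge D/3-O(n^{-3/2})$. Further, $\sqrt n\,D(n,y)=D(1,y/\sqrt n)$ is bounded below by a positive constant, by Lemma 5(iii) and compactness. This proves the claim. On the other hand, $M\zeta(v)\ge-CMn^{-1-\beta}\ge-Cn^{-3/4}$. So (9) holds once $n_0$ is large enough.

Taking $x=0$ in (8) and using (5) completes the proof. □

For the lower bound we use the distribution $\{14\}\{23\}$. It is known to be optimal for the limiting PDE [2, 3], and here it plays the role that TWIN-COMB plays in [1].

**Lemma 13.** *For $K=4$, we have $V_T\ge U(T,0)-O(T^{-\beta})$.*

*Proof.* Let $m=\lceil T^{(1+2\beta)/3}\rceil$, and let $T$ be large. The adversary plays $\{14\}\{23\}$ until $m$ rounds remain. Call the resulting state $X$, with coordinates $Y$. Then $V_T\ge\mathrm EW_m(X)$.

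During this phase the sorted state moves by $v^*=v(g^*)\in\{e_1,e_2,e_3,-e_3\}$. The move $e_1$ occurs only when $a=b=0$ or $b=c=0$. Consequently $b\le1$ throughout, and $y_1$ counts the moves $e_1$ made so far. Sorting preserves $|y|$, so $|y|^2$ minus the elapsed time is a martingale. In particular, the expected number of moves $e_1$ is at most $\sqrt T$.

Apply Lemma 7 with $\chi=0$. Since $\lambda(g^*)=\lambda(g)$,
$$
U(n,y+v^*)=U(n+1,y)+\lambda(g)-\mathcal E_{v^*}U+O(n^{-2}).
$$
The term $\lambda(g)$ has conditional mean zero, and $\mathcal E_{v^*}U=0$ unless $v^*=e_1$.

When $v^*=e_1$, the state lies on the face $b=0$ and on a second face. By Lemma 5(iii), $D=0$ there, and $\nabla D$ is parallel to $e_1-e_2$ and orthogonal to one of $e_2\pm e_3$. Hence $\nabla D=0$, and so $\mathcal E_{e_1}U=O(n^{-3/2})$. Summing over the rounds gives
$$
\mathrm EU(m,Y)=U(T,0)+O\big(m^{-1}+\sqrt T\,m^{-3/2}\big)=U(T,0)+O(T^{-\beta}).
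$$

Let $r=\sqrt m\log m$. By the same martingale, the expected time to reach $y_1\ge r$ is at most $3(r+1)^2$ from any state. As $y_1$ never decreases, Markov's inequality and the Markov property give $\mathrm P(Y_1<r)\le Ce^{-\kappa T/r^2}=O(T^{-2})$.

If $Y_1\ge r$, then Lemma 10 gives $W_m(X)\ge U(m,Y)-O(1/m)$. The adversary achieves this by switching to the strategy of Lemma 3 on the three leaders. If $Y_1<r$, we still have $W_m(X)\ge W_0(X)\ge U(m,Y)-O(\sqrt m)$. Taking expectations proves the lemma. □

We can now state the main results.

**Theorem 1.** *Let $K\in\{3,4\}$ and $\varepsilon>0$. There is a constant $C_\varepsilon$ such that, for all $T\ge1$,*
$$
\Big|V_T-V_T^{\mathrm C}-\frac{\gamma_K}{3\sqrt T}\Big|\le C_\varepsilon T^{-1+\varepsilon}.
$$
*In particular, $V_T^{\mathrm C}\ge V_T-C/\sqrt T$ for all $T\ge1$, and $V_{T-1}<V_T^{\mathrm C}<V_T$ for all sufficiently large $T$.*

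**Theorem 2.** *Let $K\in\{3,4\}$ and $\varepsilon>0$. As $T\to\infty$,*
$$
V_T=\gamma_K\sqrt{T+\tfrac12}+O_\varepsilon(T^{-1+\varepsilon}),\qquad V_T^{\mathrm C}=\gamma_K\sqrt{T-\tfrac16}+O(T^{-3/2}\log^2T).
$$

*Proof of Theorems 1 and 2.* For $K=4$, Theorem 2 follows from Proposition 1, equation (5), and Lemmas 12 and 13 with $\beta\ge1-\varepsilon$.

For $K=3$, insert Lemma 2 into Lemma 4. The parity terms cancel, and
$$
V_T=\tfrac43\varphi_T(0)\big(T+\tfrac14\big)+O(T^{-3/2}\log^2T)=\gamma_3\sqrt{T+\tfrac12}+O(T^{-3/2}\log^2T).
$$
Put $d_T=V_T^{\mathrm C}-\gamma_3\sqrt{T-1/6}$. Lemma 4 then gives $d_{T+1}=-d_T/2+O(T^{-3/2}\log^2T)$. This recursion is a contraction, so $d_T=O(T^{-3/2}\log^2T)$.

Theorem 1 follows by subtracting the two expansions in Theorem 2. □

## 6 Discussion and Future Work

Theorem 1 determines the rate and the constant of COMB's suboptimality for three and four experts. The adversary of Lemma 13 shows how the missing two thirds of a round can be recovered. It uses fair splits for all but a vanishing fraction of the game. Once the fourth expert is out of contention, it adjusts the parity of the leader's margin.

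We have not computed the constants in the error terms, and we do not know the true order of the next term for $K=4$. Our upper bound works through the Bellman recursion, so it does not provide a learner in closed form with the same accuracy.

For five experts COMB is no longer an optimal control of the limiting problem [4, 5], so we do not expect Theorem 1 to extend. It remains natural to ask whether the shift $T+\frac12$ in the minimax regret persists. The explicit solution in [5] would be the starting point for that question.

## References

[1] Y. Abbasi-Yadkori, P. L. Bartlett and V. Gabillon. Near minimax optimal players for the finite-time 3-expert prediction problem. *Advances in Neural Information Processing Systems 30*, 3033–3042, 2017.

[2] E. Bayraktar, I. Ekren and X. Zhang. Finite-time 4-expert prediction problem. *Communications in Partial Differential Equations*, 2020. arXiv:1911.10936.

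[3] E. Bayraktar, I. Ekren and Y. Zhang. On the asymptotic optimality of the comb strategy for prediction with expert advice. *Annals of Applied Probability*, 30(6):2517–2546, 2020.

[4] J. Calder and N. Drenska. An explicit solution of the five-expert prediction PDE and the exact optimality set of COMB. arXiv:2609.14892, 2026.

[5] J. Calder and N. Drenska. The finite-horizon five-expert prediction problem. arXiv:2609.38035, 2026.

[6] T. M. Cover. Behavior of sequential predictors of binary sequences. *Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, 1965.

[7] N. Drenska and R. V. Kohn. Prediction with expert advice: a PDE perspective. *Journal of Nonlinear Science*, 2020. arXiv:1904.11401.

[8] N. Gravin, Y. Peres and B. Sivan. Towards optimal algorithms for prediction with expert advice. *Proceedings of the 27th ACM-SIAM Symposium on Discrete Algorithms*, 528–547, 2016.

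[9] V. A. Kobzar, R. V. Kohn and Z. Wang. New potential-based bounds for prediction with expert advice. *Conference on Learning Theory*, 2020. arXiv:1911.01641.
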